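# Non-negative Matrix Factorization under Heavy Noise from Identifiability Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

In Noisy *Non-negative Matrix Factorization* (NMF) one observes $A=BC+N$ and wants the $k$ columns of $B$. The *heavy noise* model restricts only the averages of $N$ over large sets of columns. Known recovery algorithms add structural assumptions such as separability, dominant features or nearly pure records. We assume only that the problem is well posed: every factorization consistent with the data is close to the true one, at a rate independent of $k$ and of the dimensions. We prove three theorems. First, a factorization is identifiable under heavy noise if and only if it is identifiable under $l_1$ noise and is close to one with sparse factors. Second, identifiability alone suffices for an algorithm, **LISTNMF**, to output in polynomial time $O(k)$ vectors that include approximations to nearly all the basis vectors. It tolerates adversarial heavy noise at a level independent of $k$, and the list yields the whole factorization in time $2^{O(k)}\mathrm{poly}(n,d)$. Third, a list is unavoidable. For some constant $c>0$, no polynomial time algorithm can manage with $(1+c)k$ vectors unless NP = RP, even without noise.

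## 1. Introduction

Let $A=BC+N$ be a $d\times n$ data matrix, where $B$ ($d\times k$) and $C$ ($k\times n$) are non-negative. Rows of $A$ are *features*, columns are *records*, and the columns of $B$ are *basis vectors*. In applications such as Topic Modeling, the noise in a single record is as large as the record. For this reason (Bhattacharyya et al., 2016) introduced the heavy noise model. For records of unit mass it reads

$$\frac1{|T|}\Big\|\sum_{j\in T}N_{\cdot,j}\Big\|_1\le\varepsilon\qquad\text{for all }T\subseteq[n]\text{ with }|T|\ge\varepsilon n. \tag{1}$$

Their algorithm TSVDNMF recovers $B$ when there are dominant features, dominant basis vectors and nearly pure records. Its parameter constraints force the average noise below $k^{-10}$. Under a different set of assumptions they prove that $B$ is identifiable, and they ask for weaker conditions for robust uniqueness.

The same pattern runs through the subject. A condition is shown to give uniqueness, and an algorithm is then built on the geometry of that condition. This leaves open which conditions are really needed, and whether uniqueness itself has any algorithmic value.

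**Problem Definition:** Suppose all we know about $B,C$ is that they are identifiable under heavy noise. What must they look like, and can $B$ be found in polynomial time?

**Contributions:** We answer both questions for noise levels that do not shrink with $k$.

- **Characterization.** Identifiability under heavy noise is equivalent to identifiability under $l_1$ noise together with approximate sparsity of both factors (Theorem 1). Sparsity is a coarse form of dominance. Thus some form of dominance is forced by the noise model.

- **LISTNMF.** For every identifiable instance we find, in polynomial time, a list of $O(k)$ vectors that approximates the basis vectors, and a non-negative factorization with $O(k)$ terms (Theorem 2). We assume no anchors, pure records, rank condition, incoherence or randomness. To our knowledge this is the first polynomial time recovery guarantee for NMF whose only hypothesis is identifiability.

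- **Hardness.** Shortening the list to $(1+c)k$ vectors is NP-hard under randomized reductions (Theorem 3). So NMF is hard even when its answer is unique and stable under a constant amount of heavy noise.

**Earlier work:** Polynomial time recovery is known under separability (Donoho & Stodden, 2003; Arora et al., 2012), subset separability (Ge & Zou, 2015) and dominance (Bansal et al., 2014; Bhattacharyya et al., 2016). The latent polytope algorithms of (Bhattacharyya & Kannan, 2020; Bhattacharyya et al., 2023) drop dominance but keep nearly pure records. Sufficiently scattered factors are unique (Huang et al., 2014). The minimum volume criterion is robust under a strengthening of that condition (Barbarino et al., 2025), but that work leaves efficient computation open. Classical necessary conditions for uniqueness ask only for certain zero entries (Laurberg et al., 2008).

Without assumptions, exact NMF can be solved in time $(2^knd)^{O(k^2)}$ (Moitra, 2016), and an approximate version in time $2^{\mathrm{poly}(k)}\mathrm{poly}(n,d)$ (Arora et al., 2012). Neither result handles heavy noise. The hardness results of (Vavasis, 2009; Shitov, 2016) come with no dimension-free stability guarantee, although the second controls the set of exact solutions.

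The question of whether stable instances are easy comes from (Bilu & Linial, 2012; Balcan et al., 2013). Returning a short list is familiar from robust statistics (Charikar et al., 2017). All proofs not given in the text are in the Supplement.

## 2. Heavy Noise is a bound on the cut norm

Write $|X|$ for the sum of the absolute values of the entries of a vector or matrix $X$. If $X\ge0$ we call this its *mass*. Let

$$\|X\|_\square=\max\{f^TXg:\ f\in[-1,1]^d,\ g\in[-1,1]^n\}.$$

Up to a factor 4 this is the cut norm of (Frieze & Kannan, 1999). Clearly $\|X\|_\square\le|X|$.

**Lemma 1.** *Let $\varepsilon\le1/2$. Then (1) implies $\|N\|_\square\le3\varepsilon n$, and $\|N\|_\square\le\varepsilon^2n$ implies (1).*

*Proof.* Up to sign, a vector $g\in\{\pm1\}^n$ equals $2\cdot\mathbf 1_T-\mathbf 1$ with $|T|\ge n/2$. So (1) gives $|Ng|\le3\varepsilon n$. For the converse use $|N\mathbf 1_T|\le\|N\|_\square$. □

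From now on $M=BC$ is scaled to have mass 1, and the *noise level* is $\|N\|_\square$. Records need not have equal mass.

**Multinomial Noise:** Sampling creates little noise in this norm.

**Lemma 2.** *Let $G\ge0$ have mass at most 1 and row sums $g_i$. Let $a_l\ge0$ be numbers such that $g_i\le a_l$ whenever $G_{il}>0$. Form $G'$ by replacing each nonzero row $i$ with $g_i$ times the empirical distribution of $m$ independent draws from $G_{i,\cdot}/g_i$. Then*

$$E\|G'-G\|_\square\le\frac{3}{\sqrt m}\Big(1+\sqrt{\textstyle\sum_la_l}\Big).$$

Taking $G=M^T$, a corpus of $n$ documents with $m$ words each has expected noise level at most $3(1+\sqrt{d/n})/\sqrt m$. When $n\ge d$, an algorithm that tolerates a constant noise level can therefore use documents of constant length, however many topics there are.

**Computing the norm:** We use two forms of Grothendieck's theorem (Alon & Naor, 2006; Pisier, 2012).

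**G1.** Let $\|X\|_{\rm sdp}$ be the maximum of $\sum X_{ij}\langle u_i,v_j\rangle$ over unit vectors $u_i,v_j$. Then $\|X\|_\square\le\|X\|_{\rm sdp}\le2\|X\|_\square$.

**G2.** For every $X$ there are probability vectors $p,q$ such that for all $f,g$,
$$|f^TXg|\le2\|X\|_\square\Big(\sum_ip_if_i^2\Big)^{1/2}\Big(\sum_jq_jg_j^2\Big)^{1/2}.$$

## 3. Identifiable NMF model

A *$k$-factorization* is a tuple $F=(F_1,\dots,F_k)$ of non-negative $d\times n$ matrices of rank at most one, called *terms*. Its sum is $\Sigma F$. The true factorization has $F_l=B_{\cdot,l}C_{l,\cdot}$, where $|B_{\cdot,l}|=1$. The weights $\pi_l=|F_l|$ sum to 1. Put

$$\mathrm{dist}(F,F')=\min_{\sigma}\sum_l|F_l-F'_{\sigma(l)}|,$$

the minimum being over permutations of $[k]$.

A *modulus* is a non-decreasing concave function $\omega$ on $[0,\infty)$ with $\omega(t)\ge t$ and $\omega(t)\to0$ as $t\to0$. An example is $\omega(t)=Kt$ with $K\ge1$. Every modulus satisfies $\omega(ct)\le c\,\omega(t)$ for $c\ge1$.

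**Identifiability.** $F$ is *$\omega$-identifiable under heavy noise* if every $k$-factorization $F'$ satisfies

$$\mathrm{dist}(F,F')\le\omega\big(\|\Sigma F-\Sigma F'\|_\square\big). \tag{2}$$

It is *$\omega$-identifiable under $l_1$ noise* if the same holds with $|\Sigma F-\Sigma F'|$ in place of the cut norm. The first property implies the second.

**Remark 1.** Condition (2) says only that the data determine the factorization. Indeed, the data $A=\Sigma F'$ are consistent with both $F$ and $F'$ at noise level $\|\Sigma F-\Sigma F'\|_\square$. Errors have to be averaged over the terms, because noise of level $\delta$ can erase the $\lfloor\delta k\rfloor$ lightest ones.

**Sparsity.** A factorization is *$s$-sparse* if each row and each column meets the support of at most $s$ terms. Then every feature, and every record, gets at least $1/s$ of its mass from one basis vector. Let $\theta_F(s)$ be the distance from $F$ to the nearest $s$-sparse $k$-factorization.

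Throughout the paper, $t\le1/4$ denotes the reciprocal of an integer. Our starting point is that heavy noise can make any factorization look sparse, with no increase in $k$.

**Lemma 3.** *For every $k$-factorization $F$ of mass 1 there is a $t^{-3}$-sparse $k$-factorization $F'$ with $\|\Sigma F-\Sigma F'\|_\square\le26t$.*

**Theorem 1.** *Let $\mathcal F$ be a family of factorizations of mass 1, in which $d,n,k$ may vary. The following are equivalent.*

*(a) For some modulus $\omega$, every $F\in\mathcal F$ is $\omega$-identifiable under heavy noise.*

*(b) For some modulus $\omega'$, every $F\in\mathcal F$ is $\omega'$-identifiable under $l_1$ noise, and $\sup_{F\in\mathcal F}\theta_F(s)\to0$ as $s\to\infty$.*

*Under (a) we have $\theta_F(t^{-3})\le26\,\omega(t)$.*

**Example.** Take a 6-regular bipartite graph on $k$ vertices with no 4-cycle, and split its edges into two cubic graphs. Let $B$ and $C^T$ be their edge-vertex incidence matrices, suitably scaled. Every feature and every record is shared equally by two basis vectors, and $BC$ has rank less than $k$. So the instance is not separable, sufficiently scattered, or a Dominant NMF. Nevertheless all such instances are identifiable under heavy noise with a common modulus (Supplement E).

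## 4. LISTNMF: A list recovery algorithm for NMF

The algorithm has one parameter $t$ and does not need to know $\omega$. Set

$$s=t^{-3},\quad\tau=t^4,\quad\gamma=t^5,\quad T=t^{-10},\quad H=(s+1)^T,\quad\kappa=\frac{\tau^2}{24},\quad\rho=\frac{(\kappa/H)^H}{6s}.$$

For non-negative vectors $\hat\mu,\hat\nu$, let $\mathcal K(\hat\mu,\hat\nu)$ be the convex set of matrices $X\ge0$ such that

- the row sums of $X$ are at most $\hat\mu$ and its column sums are at most $\hat\nu$, and
- the matrix $\tilde X=(X_{ij}/\sqrt{\hat\mu_i\hat\nu_j})$ has nuclear norm at most $k$, where $0/0=0$.

**LISTNMF.** **Input:** $A,k,t$. **Output:** a list $L$ of probability vectors.

1. **Denoise.** Let $\hat\mu,\hat\nu$ be the absolute values of the row and column sums of $A$. By semidefinite programming, find $X\in\mathcal K(\hat\mu,\hat\nu)$ minimizing $\|A-X\|_{\rm sdp}$ to within $t^{13}$.
2. **Define a walk on records.** Let $\mu_i,\nu_j$ be the row and column sums of $X$, and ignore lines of mass zero. Put $x_j=X_{\cdot,j}/\nu_j$ and
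$$Q(j,j')=\sum_i\frac{X_{ij}}{\nu_j}\cdot\frac{X_{ij'}}{\mu_i}.$$
3. **Collect candidates.** Start $L$ with one arbitrary probability vector. Run $\lceil8k/(\rho\tau t)\rceil$ independent trials of the following.
   - (a) Draw $j_1$ with probability proportional to $\nu_{j_1}$.
   - (b) For $h=2,\dots,H$, pick $h'<h$ uniformly and draw $j_h$ from $Q(j_{h'},\cdot)$.
   - (c) Add to $L$ the set $D(J)$ defined below, for $J=\{j_1,\dots,j_H\}$.

### 4.1. Candidate Procedure

The product $\circ$ and the functions sign and clip act coordinatewise, and clip truncates to $[0,1]$.

1. Let $Z_0=\{(2x_j/\tau,\ 0):j\in J\}$, a set of pairs of vectors in $\mathbb R^d$.
2. Let $Z_{r+1}$ consist of all pairs
$$\Big(w,\ \mathrm{clip}\Big(z-\gamma\,\mathrm{sign}\Big(\sum_{m=1}^sa_m\,w_m\circ z_m-x_j\Big)\Big)\Big)$$
with $(w,z),(w_1,z_1),\dots,(w_s,z_s)\in Z_r$, $\ j\in J$ and $a_m\in\{0,\tau,2\tau,\dots,3\}$.
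3. Let $D(J)$ consist of the nonzero vectors $w\circ z$ with $(w,z)\in Z_r$ and $r<T$, each scaled to mass 1.

**Constants.** We have $|Z_{r+1}|\le H(4/\tau)^s|Z_r|^{s+1}$. Hence $|L|\le\Lambda k$, where $\Lambda=\exp\exp(O(t^{-11}))$ depends only on $t$. We measure a list by

$$\mathrm{err}(L)=\sum_l\pi_l\min_{b\in L}|B_{\cdot,l}-b|.$$

**Theorem 2.** *Let $F$ be $\omega$-identifiable under heavy noise, and let $A=\Sigma F+N$ with $\|N\|_\square\le t^{13}$. Put $\eta=\omega(\omega(t))$. The following hold with absolute implied constants.*

*(a) LISTNMF runs in time $\mathrm{poly}(\Lambda,n,d,k)$ and returns at most $\Lambda k$ vectors, with $E\,\mathrm{err}(L)=O(\eta)$.*

*(b) One further linear program gives $\hat C\ge0$ with $E|L\hat C-BC|=O(\eta)$, where $L$ is viewed as a matrix.*

*(c) At most $(e\Lambda)^k$ linear programs give a $k$-factorization $\hat F$ with $E\,\mathrm{dist}(F,\hat F)=O(\omega(\eta))$.*

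For instance, if $\omega(t)=Kt$, then list error $\varepsilon$ is reached at noise level $\Omega((\varepsilon/K^2)^{13})$, whatever $d,n,k$ are.

**Intuition for the algorithm.** By Theorem 1, $M$ is concentrated on a set of entries of relative measure $O(1/k)$. On such a set, a small cut norm and a nuclear norm bound together control the $l_1$ error with no loss in $k$. So Step 1 turns heavy noise into $l_1$ noise.

Now imagine that $C$ were known. Stochastic gradient descent would fit $B$ in a number of rounds independent of the dimensions. Since $C$ is sparse, each fitted basis vector would depend on a bounded number of records and coefficients. Since $B$ is sparse, the walk $Q$ draws such a set of records with constant probability, and the coefficients can be enumerated. The imagined descent only finds some factorization that fits the data. Identifiability guarantees that it is close to the true one.

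**Discussion:** Grothendieck's inequality was used for denoising by (Guédon & Vershynin, 2016). The descent analysis is standard (Nemirovski et al., 2009), and simulating a few rounds of an iterative method locally goes back to (Parnas & Ron, 2007). Here the simulated method depends on an unknown factor and is never actually run.

The constant $\Lambda$ is far too large for practice. Theorem 2 also does not subsume the guarantee of TSVDNMF. That algorithm allows dense basis vectors and bounds the error of every column, at a noise level polynomially small in $k$. Theorem 1 shows that dense factorizations are not identifiable at constant noise.

### 4.2. A list is necessary

**Theorem 3.** *There are a modulus $\omega_0$ and a constant $c>0$ with the following property. Suppose a randomized polynomial time algorithm, given $k$ and $\Sigma F$ for any $F$ that is $\omega_0$-identifiable under heavy noise, returns at most $(1+c)k$ vectors with $E\,\mathrm{err}(L)\le c$. Then NP = RP.*

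In particular, identifiability does not let one efficiently compute a $d\times k$ matrix whose columns are within $l_1$ distance $c$ of those of $B$, unless NP = RP. On the same instances Theorem 2 reaches error $c$ with $O(k)$ vectors. The proof combines the smooth and strong PCPs of (Paradise, 2020) with a version of the variable gadget of (Shitov, 2016). Its main task is to control all approximate factorizations, uniformly in $k$.

## 5. Conclusion

At a constant level of heavy noise, well-posedness determines both the structure and the complexity of NMF. The factors must be nearly sparse, a list of $O(k)$ candidates can be found efficiently, and choosing the right $k$ is hard. Two questions remain. One is the best dependence of the list size and the noise tolerance on $\omega$. The other is what can be recovered when $B$ is identifiable but $C$ is not.

# Supplement

## A. Sparsification

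**Proof of Lemma 2.** Index the draws by $e$. Draw $e$ puts weight $w_e=g_{i(e)}/m$ on the entry $(i(e),l(e))$. By symmetrization and the usual comparison of random signs with standard Gaussians $\xi_e$,

$$E\|G'-G\|_\square\le2\sqrt{\pi/2}\ E\max_{f,h}\sum_e\xi_ew_ef_{i(e)}h_{l(e)},$$

where $f,h$ have entries in $[-1,1]$.

Fix the draws. Put $R_i^2=\sum_{i(e)=i}w_e^2$ and $S_l^2=\sum_{l(e)=l}w_e^2$. Since $(f_ih_l-f_i'h_l')^2\le2(f_i-f_i')^2+2(h_l-h_l')^2$, the increments of the process above are dominated by those of
$$\sqrt2\Big(\sum_iR_i\xi'_if_i+\sum_lS_l\xi''_lh_l\Big),$$
with independent standard Gaussians $\xi',\xi''$. The Sudakov–Fernique inequality gives
$$E\|G'-G\|_\square\le2\sqrt2\,E\Big(\sum_iR_i+\sum_lS_l\Big).$$

Now $\sum_iR_i\le1/\sqrt m$, and $ES_l^2=\sum_ig_iG_{il}/m\le a_l|G_{\cdot,l}|/m$. By Cauchy–Schwarz, $E\sum_lS_l\le(\sum_la_l/m)^{1/2}$. □

**Proof of Lemma 3.** Let $s=t^{-3}$, $a=1/(tk)$ and $r=\lfloor tk\rfloor$.

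*Making room.* Delete the $2r$ lightest terms, whose total mass is at most $2t$. Let $M^\circ$ be the sum of the others, with row sums $\mu_i$ and column sums $\nu_j$. Call a line (a row or column) *large* if its sum exceeds $a$. There are at most $r$ large rows and at most $r$ large columns.

Give each entry of $M^\circ$ that lies on a large line to whichever of its two lines has the greater sum, breaking ties arbitrarily. The entries given to one line form a new term. Erase the large lines from the old terms. We now have at most $k$ terms, with sum $M^\circ$.

*Thinning the rows.* Leave the terms of large rows alone. Write every other nonzero term as $G_{\cdot,l}\hat c_l$, where $\hat c_l$ is a probability row vector. Put $a_l=a$ for an old term, and $a_l=\nu_j$ for the term of column $j$. Row $i$ of $G$ has sum at most $\mu_i$, and $G_{il}>0$ implies $\mu_i\le a_l$. Also $\sum_la_l\le1/t+1$.

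Lemma 2 with $m=s-1$ gives a $G'$ with at most $s-1$ nonzero entries per row and
$$\|G'-G\|_\square\le\frac{3\big(1+\sqrt{1+1/t}\big)}{\sqrt{s-1}}\le6t.$$
Scale down each column of $G'$ whose mass exceeds that of the same column of $G$, until the two are equal. This removes mass at most $\|G'-G\|_\square$. Use the result in place of $G$.

Right multiplication by a row-stochastic matrix does not increase the cut norm. So the sum of the terms moves by at most $12t$. Each row now meets at most $s$ terms, and no term has gained mass in any column.

*Thinning the columns.* Because no term has gained mass in any column, the same argument applies to the transpose, at a further cost of $12t$. It adds no row to the support of any term. The total cost is $26t$. □

## B. From heavy noise to $l_1$ noise

Call a matrix *$s$-regular* if it is the sum of an $s$-sparse $k$-factorization in which every term has mass at most $s/k$.

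**Lemma 4.** *If $F$ is $\omega$-identifiable under $l_1$ noise, then for every integer $s\ge1$ there is an $s$-regular $P$ with $|\Sigma F-P|\le2\theta_F(s)+\omega(1/s)$.*

*Proof.* Delete the $\lfloor k/s\rfloor$ lightest terms of $F$, of total mass at most $1/s$. Cut each remaining nonzero term into $\lceil k\pi_l/s\rceil$ equal pieces. This adds fewer than $k/s$ terms, so after padding with zeros we have a $k$-factorization. All its terms have mass at most $s/k$, and it is within distance $\omega(1/s)$ of $F$. Hence
$$\sum_l(\pi_l-s/k)_+\le\omega(1/s).$$
Now take the $s$-sparse factorization nearest to $F$, and scale down to mass $s/k$ every term that exceeds it. This removes mass at most $\theta_F(s)+\omega(1/s)$. □

If $X\ge0$ obeys the row and column bounds of $\mathcal K(\hat\mu,\hat\nu)$, then $\tilde X$ has spectral norm at most 1, by Cauchy–Schwarz. So every such $X$ of rank at most $k$ lies in $\mathcal K(\hat\mu,\hat\nu)$.

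**Lemma 5.** *Let $|\hat\mu|,|\hat\nu|\le2$ and $0<\delta\le1$. Let $X,Y\in\mathcal K(\hat\mu,\hat\nu)$ satisfy $\|X-Y\|_\square\le\delta$. If $|Y-P|\le\theta$ for an $s$-regular $P$, then*
$$|X-Y|\le2\theta+15(s^3\delta)^{1/4}.$$

*Proof.* Put $\Delta=Y-X$ and $u=(s^3\delta)^{1/4}$. We bound the mass of the positive part $\Delta_+$, using $\Delta_+\le Y$.

Let $S_l\times T_l$ be the support of the $l$-th term of $P$. By sparsity, $\sum_l\hat\mu(S_l)\le2s$ and $\sum_l\hat\nu(T_l)\le2s$. At most $uk/s$ terms have $\hat\mu(S_l)>2s^2/(uk)$, and their total mass is at most $u$. Let $\Omega$ be the union of the supports of the other terms. Then
$$\sum_{(i,j)\in\Omega}\hat\mu_i\hat\nu_j\le\frac{4s^3}{uk},$$
and $Y$ has mass at most $\theta+u$ outside $\Omega$.

Take $p,q$ from G2 applied to $\Delta$. Discard the rows with $\hat\mu_i<up_i$ and the columns with $\hat\nu_j<uq_j$. They carry at most $2u$ of the mass of $Y$. On the remaining submatrix, $\tilde\Delta$ has spectral norm at most $2\delta/u$ by G2, and nuclear norm at most $2k$. So its squared Frobenius norm is at most $4\delta k/u$. By Cauchy–Schwarz, the sum of $|\Delta_{ij}|$ over the remaining entries of $\Omega$ is at most
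$$\Big(\frac{4\delta k}{u}\cdot\frac{4s^3}{uk}\Big)^{1/2}=4u.$$

Thus $|\Delta_+|\le\theta+7u$. Finally $|\Delta|=2|\Delta_+|-\sum_{ij}\Delta_{ij}\le2\theta+14u+\delta$, and $\delta\le u$. □

**Proof of Theorem 1.** If (a) holds, Lemma 3 and (2) give $\theta_F(t^{-3})\le\omega(26t)\le26\,\omega(t)$. So (b) holds with $\omega'=\omega$.

Assume (b) and write $\theta(s)=\sup_F\theta_F(s)$. Let $h(\delta)$ be the supremum of $\mathrm{dist}(F,F')$ over all $F\in\mathcal F$ and all $F'$ with $\|\Sigma F-\Sigma F'\|_\square\le\delta$.

Consider such a pair with $\delta\le1$. Let $\hat\mu$ be the coordinatewise maximum of the row sums of $\Sigma F$ and $\Sigma F'$, and define $\hat\nu$ likewise. Both have mass at most $1+\delta$, and both matrices lie in $\mathcal K(\hat\mu,\hat\nu)$. Lemmas 4 and 5 give, for every $s$,
$$h(\delta)\le\omega'\big(4\theta(s)+2\omega'(1/s)+15(s^3\delta)^{1/4}\big).$$
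Hence $h(\delta)\to0$ as $\delta\to0$. Also $h(\delta)\le2+\delta$ for all $\delta$. So the least concave majorant of $h(\delta)+\delta$ is a modulus, and (a) holds. □

## C. Proof of Theorem 2

We may assume that $\omega(t)$ is below a small absolute constant, since otherwise the error bounds are trivial.

### C.1. Denoising

By Theorem 1 and Lemma 4 there is an $s$-regular $P$ with $|M-P|=O(\omega(t))$.

Put $\delta=t^{13}$. The vectors $\hat\mu,\hat\nu$ of Step 1 are within $l_1$ distance $\delta$ of the row and column sums of $M$. Scale down first the rows and then the columns of $M$ that exceed these bounds. This gives $Y\in\mathcal K(\hat\mu,\hat\nu)$ with $|Y-M|\le2\delta$, and so $\|A-Y\|_\square\le3\delta$.

By G1, $\|A-X\|_\square\le7\delta$, and therefore $\|X-Y\|_\square\le10\delta$. Since $s^3\delta=t^4$, Lemma 5 yields

$$|X-M|=O(\omega(t)),\qquad\varepsilon:=|X-P|=O(\omega(t)). \tag{3}$$

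In particular $0<|X|\le2$ and $|P|\le3$.

### C.2. Cleaning the coefficients

Drop the zero terms of $P$ and write $P=B'C'$, where the columns of $B'$ have mass 1. Each row of $B'$ and each column of $C'$ has at most $s$ nonzero entries. Let $\pi'_l=|C'_{l,\cdot}|$.

**Lemma 6.** *There is a matrix $0\le C^\circ\le C'$ with $|C'-C^\circ|\le12\varepsilon+16t$ and the following properties. Here $\pi^\circ_l=|C^\circ_{l,\cdot}|$, and $c_l=C^\circ_{l,\cdot}/\pi^\circ_l$ when $\pi_l^\circ>0$.*

*(i) $C^\circ_{lj}\in\nu_j\cdot\{0,\tau,2\tau,\dots,3\}$.*

*(ii) If $C^\circ_{lj}>0$, then $Q(j,j')\ge\kappa\,c_l(j')$ for all $j'$.*

*(iii) $\sum_{l,j}C^\circ_{lj}\,\big|(B'_{\cdot,l}-2x_j/\tau)_+\big|\le2\varepsilon$.*

*Proof.* Give the triple $(i,l,j)$ weight $B'_{il}C'_{lj}$, and consider only triples of positive weight.

Call a triple *deficient* if $X_{ij}<B'_{il}C'_{lj}/2$. At such an entry $P_{ij}\le2(P_{ij}-X_{ij})$, so deficient triples have total weight at most $2\varepsilon$.

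Call a triple *faint* if $\pi'_lB'_{il}<\tau\mu_i$. Faint triples have total weight at most $\sum_is\tau\mu_i\le2t$. Call all other triples *good*.

Modify $C'$ in three steps.

1. Set $C'_{lj}$ to zero if good triples carry less than $2/3$ of it. This costs at most $6\varepsilon+6t$. A surviving entry satisfies $\nu_j\ge C'_{lj}/3$.
2. Round each entry down to a multiple of $\tau\nu_j$. This costs at most $\sum_js\tau\nu_j\le2t$.
3. Set to zero every row that has lost more than half its mass. This at most doubles the cost.

The result $C^\circ$ satisfies the mass bound and (i).

For (ii), we may assume that $C^\circ_{lj'}>0$ as well. The features $i$ for which both $(i,l,j)$ and $(i,l,j')$ are good carry at least $1/3$ of $B'_{\cdot,l}$. For each of them,
$$\frac{X_{ij}}{\nu_j}\ge\frac{\tau B'_{il}}2,\qquad\frac{X_{ij'}}{\mu_i}\ge\frac{\tau C'_{lj'}}{2\pi'_l}\ge\frac{\tau c_l(j')}4.$$
Multiplying and summing over these $i$ gives (ii).

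For (iii), suppose $C^\circ_{lj}>0$ and $B'_{il}>2X_{ij}/(\tau\nu_j)$. Since $C'_{lj}\ge\tau\nu_j$, the triple $(i,l,j)$ is deficient. So the sum in (iii) is at most the weight of the deficient triples. □

### C.3. An imagined descent

For each $l$ with $\pi^\circ_l>0$, draw records $j(l,0),\dots,j(l,T)$ from $c_l$, all independently. Put $w_l=2x_{j(l,0)}/\tau$, $\ z^0_l=0$ and $b^r_l=w_l\circ z_l^r$. With $j=j(l,r+1)$, define

$$z_l^{r+1}=\mathrm{clip}\Big(z_l^r-\gamma\,\mathrm{sign}\Big(\sum_m\frac{C^\circ_{mj}}{\nu_j}\,b_m^r-x_j\Big)\Big). \tag{4}$$

Let $F^r$ be the random $k$-factorization with terms $b^r_lC^\circ_{l,\cdot}$, padded with zeros.

**Lemma 7.** *There is a fixed $r<T$ with $E|\Sigma F^r-X|\le15\varepsilon+22t$.*

*Proof.* Condition on the vectors $w_l$. For arrays $z$ with entries in $[0,1]$, define
$$\Phi(z)=\Big|\sum_l(w_l\circ z_l)C^\circ_{l,\cdot}-X\Big|,\qquad\langle z,z'\rangle=\sum_{l,i}\pi^\circ_l\,w_l(i)\,z_l(i)\,z'_l(i).$$
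The function $\Phi$ is convex. Every array with entries in $[-1,1]$ has squared seminorm at most $W=2|C^\circ|/\tau\le6/\tau$.

Let $g^r$ be the array of signs in (4). Since $C^\circ_{lj}=\pi^\circ_lc_l(j)$, the expectation of $g^r$ given the past is a subgradient of $\Phi$ at $z^r$ for this inner product. Clipping does not increase the distance to any $z^*$ with entries in $[0,1]$. Hence
$$E\|z^{r+1}-z^*\|^2\le E\|z^r-z^*\|^2-2\gamma\big(E\Phi(z^r)-\Phi(z^*)\big)+\gamma^2W.$$
Summing over $r<T=\gamma^{-2}$ gives
$$\frac1T\sum_{r<T}E\Phi(z^r)\le\Phi(z^*)+\gamma W\le\Phi(z^*)+6t.$$

Choose $z^*$ so that $w_l\circ z^*_l=\min(B'_{\cdot,l},w_l)$. Then
$$\Phi(z^*)\le\varepsilon+|C'-C^\circ|+\sum_l\pi^\circ_l\,|(B'_{\cdot,l}-w_l)_+|.$$
By Lemma 6(iii), the last sum has expectation at most $2\varepsilon$ over the $w_l$. Remove the conditioning and take the best $r$. □

Fix this $r$. When $b_l^r\ne0$, write $\bar b_l=b^r_l/|b^r_l|$.

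### C.4. A trial reproduces the descent

**Lemma 8.** *For every set $\mathcal G$ of probability vectors, one trial satisfies*
$$\Pr[D(J)\cap\mathcal G\neq\emptyset]\ \ge\ \rho\sum_l\pi^\circ_l\Pr[b^r_l\neq0,\ \bar b_l\in\mathcal G].$$

*Proof.* Evaluate $b_l^r$ recursively. To evaluate $b_m^q$, read $j=j(m,q)$. If $q>0$, then evaluate $b_{m'}^{q-1}$ for every $m'$ with $C^\circ_{m'j}>0$, in increasing order, skipping those already evaluated. There are at most $s$ such $m'$, and $m$ is one of them.

The *transcript* is the sequence of samples read. It has length at most $(s+1)^r\le H$ and determines $b^r_l$. For fixed $l$, no transcript is a proper prefix of another. Suppose $J$ contains the transcript and $b_l^r\ne0$. Then $\bar b_l\in D(J)$, by (4), Lemma 6(i) and induction on $q$.

The first entry of the transcript has law $c_l$. Given any nonempty proper prefix, the next entry is a fresh draw from some $c_m$. The prefix determines $m$, and it contains a record $j$ with $C^\circ_{mj}>0$. If a trial has produced that prefix, then by Lemma 6(ii) it next draws $j'$ with probability at least $\kappa c_m(j')/H$.

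For the analysis, give the trial the label $l$ with probability $C^\circ_{lj_1}/(3s\nu_{j_1})$, independently of its later draws. These probabilities sum to at most 1, by Lemma 6(i) and sparsity. Then
$$\Pr[\text{label }l,\ j_1=j]=\frac{C^\circ_{lj}}{3s|X|}\ge\frac{\pi^\circ_lc_l(j)}{6s}.$$
Thus, for each transcript $u$ of $l$,
$$\Pr[\text{the trial has label }l\text{ and begins with }u]\ge\rho\,\pi^\circ_l\Pr[\text{the transcript of }l\text{ is }u].$$
The events on the left are disjoint for different pairs $(l,u)$. Sum over the pairs that give $\bar b_l\in\mathcal G$. □

### C.5. Conclusion of the proof

By (3) and Lemma 7, $E|\Sigma F^r-M|=O(\omega(t))$. Identifiability and Jensen's inequality give $E\,\mathrm{dist}(F,F^r)=O(\eta)$. Let $\sigma$ be an optimal matching, which is random. Put $e_l=E|F_l-F^r_{\sigma(l)}|$, so that $\sum_le_l=O(\eta)$.

An index with $e_l>\pi_l/4$ contributes at most $2\pi_l\le8e_l$ to $\mathrm{err}(L)$.

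Now let $\pi_l>0$ and $e_l\le\pi_l/4$. By Markov's inequality, with probability at least $1/2$ the index $m=\sigma(l)$ satisfies
$$|\pi_lB_{\cdot,l}-\pi^\circ_mb^r_m|\le|F_l-F^r_m|\le2e_l\le\pi_l/2.$$
On this event $|B_{\cdot,l}-\bar b_m|\le4e_l/\pi_l$. Also $\pi^\circ_m\ge\tau\pi_l/4$, because $|b^r_m|\le2/\tau$.

By Lemma 8, each trial finds a vector within $4e_l/\pi_l$ of $B_{\cdot,l}$ with probability at least $\rho\tau\pi_l/8$. All trials fail with probability at most $\exp(-k\pi_l/t)\le t/(k\pi_l)$. Hence
$$E\,\mathrm{err}(L)\le8\sum_le_l+2t=O(\eta),$$
which proves (a).

Replacing each column of $B$ by its nearest vector in $L$ changes $BC$ by at most $\mathrm{err}(L)$ in $l_1$. So minimizing $|X-L\hat C|$ over $\hat C\ge0$ gives
$$|L\hat C-M|\le\mathrm{err}(L)+2|X-M|,$$
which proves (b). The same bound holds for the best fit to $X$ among all sublists of at most $k$ vectors. There are at most $(e\Lambda)^k$ of these. Identifiability and Jensen's inequality now give (c). □

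## D. Proof of Theorem 3

### D.1. Stable systems of equations

We use the following result. It is Hypothesis 1 of (Friggstad et al., 2019), and was proved by (Paradise, 2020).

*There are a constant $c_0>0$ and a randomized polynomial time reduction from SAT to Boolean constraint systems of bounded arity and bounded variable occurrence, with these properties.*

- *For a satisfiable input, with probability at least $1/\mathrm{poly}$ the system is **stable**. That is, it has a unique solution, and an assignment at relative Hamming distance $\beta$ from the solution violates at least a $c_0\beta$ fraction of the constraints.*
- *For an unsatisfiable input, every assignment violates at least a $c_0$ fraction.*

We may take every constraint to be an equation $\sum_{v\in e}v=1$. To see this, discard unused variables. Introduce variables $z^0,z^1$ for each variable $z$, and $y_{K,a}$ for each constraint $K$ and each local assignment $a$ satisfying it. Impose
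$$z^0+z^1=1,\qquad\sum_ay_{K,a}=1,\qquad z^0+\sum_{a:\,a(z)=1}y_{K,a}=1\quad(z\text{ in }K).$$
If the equations of $K$ and of its variables hold, then the values $z^1$ satisfy $K$ and determine all the $y_{K,a}$. All sizes and degrees are bounded, so both properties persist with a smaller $c_0$.

### D.2. The matrix

We build an integer matrix $M$ and normalize it at the end. Entries not mentioned are zero.

Each variable $v$ has three *main* rows $i_v,i_v',i_v''$ and three main columns $j_v,j_v',j_v''$. They carry the block
$$\begin{pmatrix}1&1&1\\1&2&1\\1&1&0\end{pmatrix}.$$
Each equation $e$ has a main row $x_e$ and a main column $y_e$. We set $M(x_e,y_e)=1$, and $M(x_e,j_v)=1$ for $v\in e$.

A *row slider* has a *target* $\{x\}\times Y$, which is a nonempty set of main entries in one row. It has private rows $p_m$ and private columns $q_m$ for $m\in\mathbb Z_4$. It puts ones at $(p_m,q_m)$, $(p_m,q_{m+1})$ and $(x,q_m)$ for all $m$, and at $(p_1,y)$ for $y\in Y$. A *column slider* is the transpose of this construction.

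For each variable $v$, whose subscript we omit, add the following sliders.

| Name of value | Type | Target |
|---|---|---|
| $\lambda_1$ | row | $(i,j'')$ |
| $\lambda_2$ | row | $(i',j''),\ (i',j')$ |
| $\lambda_3$ | column | $(i'',j)$, and $(x_e,j)$ for all $e\ni v$ |
| $\lambda_4$ | column | $(i'',j'),\ (i',j')$ |
| $\lambda_{e,v}$, one for each $e\ni v$ | row | $(x_e,j),\ (x_e,y_e)$ |

The *special entries* are the entries $(i_v,j_v)$ and the four diagonal private entries of every slider. Let $k$ be their number, and list them as $(i_l,j_l)$. They all equal 1, and they form a fooling set:

$$M(i_l,j_m)\,M(i_m,j_l)=0\qquad(l\ne m). \tag{5}$$

For two entries of one slider, this holds because $m+1\ne m-1$ in $\mathbb Z_4$. For $(i_v,j_v)$ and a slider entry, it holds because no target contains $(i_v,j_v)$. In the other cases both factors vanish.

The entries of $M$ are at most 2, each line has at most $D=O(1)$ nonzero entries, and $|M|=\Theta(k)$.

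*Box $l$* is the product of the support of column $j_l$ with the support of row $i_l$. A term $bc^T$ is *admissible for $l$* if $0\le b\le M_{\cdot,j_l}$, $\ 0\le c^T\le M_{i_l,\cdot}$ and $b(i_l)=c(j_l)=1$. Such terms are supported in box $l$ and form a compact set.

**Lemma 9.** *Tuples of admissible terms with sum $M$ correspond bijectively to solutions of the equations. Each term is determined by the value of one variable.*

*Proof.* Call the term $bc^T$ of $(i_v,j_v)$ the *core* of $v$. The only main entries in the boxes of a slider are its targets. So $(i,j')$ and $(i',j)$ lie in the core's box alone, which gives $c(j')=b(i')=1$.

A row used by the core must therefore be nonzero in both columns $j$ and $j'$. Only $i,i',i''$ qualify. Likewise the core uses only the columns $j,j',j''$. So the core is $(1,1,\alpha)^T(1,1,\beta)$ on its block. Since $M(i'',j'')=0$, we have $\alpha\beta=0$.

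It follows that entries on the private lines of a slider are covered only by that slider's four terms. Consider a row slider. For $y\in Y$, only term 1 can cover $(p_1,y)$. Since $M(p_0,y)=0$, term 1 vanishes on row $p_0$.

Suppose term $m$ vanishes on row $p_{m-1}$. Then term $m-1$ alone covers $(p_{m-1},q_m)$. Since $M(p_{m-2},q_m)=0$, term $m-1$ vanishes on row $p_{m-2}$. Going round the cycle, we find that term $m$ equals
$$(\mathbf 1_{p_m}+u_m\mathbf 1_x)\,M_{p_m,\cdot}\qquad\text{for some }u_m\ge0.$$
The entries $(x,q_m)$ give $u_m+u_{m-1}=1$. So the slider is determined by its *value* $u_1\in[0,1]$, and it adds this value to each of its targets. Column sliders are symmetric.

The block of $v$ now gives
$$\lambda_1=\lambda_2=1-\beta,\qquad\lambda_3=\lambda_4=1-\alpha,\qquad1+\lambda_2+\lambda_4=2.$$
Thus $\alpha+\beta=1$ and $\alpha\beta=0$, so $\alpha=\alpha_v\in\{0,1\}$. The entry $(x_e,j_v)$ gives $\lambda_{e,v}=\alpha_v$. The entry $(x_e,y_e)$ gives $\sum_{v\in e}\alpha_v=1$.

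Conversely, these formulas turn any solution into admissible terms with sum $M$. □

This proof is local. Call two boxes adjacent if they share a row or a column. This defines a graph of bounded degree. The conclusion about any one term or equation uses only the entries of boxes within a bounded distance $R_0$ of it.

### D.3. Approximate factorizations

In this subsection, $o(\cdot)$ refers to an arbitrary sequence of matrices $M$ and $k$-factorizations $F'$ with $|\Sigma F'-M|/k\to0$.

**Lemma 10.** *Let $M\ge0$ have bounded entries, at most $D=O(1)$ nonzero entries per line, mass $O(k)$, and $k$ entries equal to 1 that satisfy (5). If $|\Sigma F'-M|=o(k)$, then there is a tuple $F''$ of admissible terms with $\mathrm{dist}(F',F'')=o(k)$.*

*Proof.* For a term $R$ of $F'$, let $\mathrm{off}(R)$ be its mass outside the support of $M$. Then $\sum_R\mathrm{off}(R)=o(k)$ and $\sum_R|R|=O(k)$.

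Assign $R$ to a special entry $(i_m,j_m)$ at which it is largest. For $l\ne m$, rank one gives
$$R(i_l,j_l)\le\sqrt{R(i_l,j_l)\,R(i_m,j_m)}=\sqrt{R(i_l,j_m)\,R(i_m,j_l)}.$$
By (5), one of the last two positions is outside the support of $M$. Also by (5), special entries lie in distinct rows and columns, so these positions are distinct as $l$ varies. By Cauchy–Schwarz,
$$\sum_{l\ne m}R(i_l,j_l)\le\sqrt{|R|\,\mathrm{off}(R)}.$$
By Cauchy–Schwarz again, the sum of the right side over all $R$ is $o(k)$.

Hence all but $o(k)$ special entries have a term assigned to them. There are only $k$ terms, so all but $o(k)$ have exactly one. After discarding another $o(k)$ indices $l$, we may assume that this term $R$ has $R(i_l,j_l)=1+o(1)$, and that $\Sigma F'-M$ has $l_1$ norm $o(1)$ on row $i_l$ and column $j_l$. Since $R\le\Sigma F'$ and $R=R_{\cdot,j_l}R_{i_l,\cdot}/R(i_l,j_l)$, the term $R$ is within $o(1)$ of a term admissible for $l$.

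It remains to show that the other $o(k)$ terms have total mass $o(k)$. The 0/1 pattern of $M$ has spectral norm at most $D$. So the mass of $R=bc^T$ on the support of $M$ is at most
$$D\|b\|_2\|c\|_2\le D\sqrt{|R|\max R}\le\tfrac12|R|+\tfrac12D^2\max R.$$
Thus $|R|\le2\,\mathrm{off}(R)+D^2\max R$. The maxima of $o(k)$ terms sum to at most the mass of $\Sigma F'$ on $o(k)$ entries, which is $o(k)$. Replace these terms by arbitrary admissible terms for the unused indices. □

**Lemma 11.** *The normalized factorizations that arise from stable systems are identifiable under heavy noise with a common modulus $\omega_0$.*

*Proof.* Let $F$ correspond to the unique solution. Suppose $|\Sigma F'-M|=o(k)$, and take $F''$ from Lemma 10. Then $|\Sigma F''-M|=o(k)$. So for all but $o(k)$ boxes, the total error on the boxes within distance $R_0$ is $o(1)$.

These neighborhoods have finitely many isomorphism types, and the admissible terms meeting one of them range over a compact set. So an approximate solution of the equations of a neighborhood is within $o(1)$ of an exact solution of those equations. The local proof of Lemma 9 applies to that exact solution.

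Define $\alpha_v$ by rounding the $(i_v'',j_v)$ entry of the core of $v$ in $F''$ to the nearer of 0 and 1. Then $\alpha$ satisfies all but $o(k)$ equations. Moreover, all but $o(k)$ terms of $F''$ are within $o(1)$ of the terms that $\alpha$ prescribes.

By stability, $\alpha$ differs from the solution on $o(k)$ variables. Admissible terms have bounded mass, so $\mathrm{dist}(F,F')=o(k)$.

The sequence was arbitrary and $|M|=\Theta(k)$. Taking a concave majorant, as in the proof of Theorem 1, gives a common modulus under $l_1$ noise. These factorizations are $O(1)$-sparse, so Theorem 1 applies. □

### D.4. Decoding a short list

For a stable system, every $\pi_l$ is $\Theta(1/k)$, and every basis vector is uniform on a set of at most $D$ rows. For the core of $v$, this set is $\{i_v,i_v',i_v''\}$ if $v=1$ and $\{i_v,i_v'\}$ if $v=0$. Call the uniform vector on the other of these two sets the *decoy* of $v$.

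The basis vectors and the decoys have distinct supports. So they are pairwise at $l_1$ distance at least $1/D$. Say that $L$ *hits* a vector if it has an element within $1/(3D)$ of it. Each element of $L$ hits at most one basis vector or decoy.

Suppose $|L|\le(1+c)k$ and $\mathrm{err}(L)\le2c$. Then $L$ hits all but $O(ck)$ basis vectors, and therefore hits only $O(ck)$ decoys. Set $v=1$ exactly when $L$ hits the uniform vector on $\{i_v,i'_v,i''_v\}$. This assignment is wrong on an $O(c)$ fraction of the variables. For small enough $c$, it violates less than a $c_0$ fraction of the equations.

To decide SAT, run the reduction, run the supposed algorithm on $M/|M|$ for its allotted time, and decode. Accept if less than a $c_0$ fraction of the equations is violated. Unsatisfiable inputs are never accepted. By Lemma 11 and Markov's inequality, satisfiable inputs are accepted with probability at least $1/\mathrm{poly}$. Repetition gives NP = RP. □

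## E. The example of Section 3

Before scaling, the rows of $M$ are the edges $e$ of the first cubic graph, and its columns are the edges $f$ of the second. We have $M(e,f)=1$ if $e$ and $f$ meet, and $M(e,f)=0$ otherwise. The term of a vertex is a $3\times3$ block of ones, so $|M|=9k$.

The graph has no cycle of length at most 4. So the four edges of any all-ones $2\times2$ submatrix share a vertex. This has two consequences.

First, a non-negative rank-one $R\le M$ either lies in one line, and then has mass at most 6, or lies in the block of one vertex. So $|R|\le9$, with equality only for a true term.

Second, use Hall's theorem to choose an edge $e_v\ni v$ of the first graph and an edge $f_v\ni v$ of the second, each injectively in $v$. The entries $(e_v,f_v)$ then satisfy (5).

Now let $|\Sigma F'-M|=o(k)$, and take $F''$ from Lemma 10. All but $o(k)$ of its terms are at most $M+o(1)$ on their boxes. By compactness, they have mass at most $9+o(1)$. All terms of $F''$ have bounded mass, and the total is $9k+o(k)$. So all but $o(k)$ have mass $9+o(1)$.

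By compactness again, each of these is within $o(1)$ of the true term that contains its special entry. Hence $\mathrm{dist}(F,F')=o(k)$, which gives a common modulus under $l_1$ noise. The factorizations are 2-sparse, so Theorem 1 gives a common modulus under heavy noise. □
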